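# Gradient Flow Trains Transformers to Run Mirror Descent In-Context

Claude

*Autonomous unpublished manuscript*

## Abstract

To predict a Mixture of Transition Distributions, a model must store a transition matrix in its weights and infer from the context how much each of $m$ lags matters. D'Angelo and Flammarion (2026) built a three-layer transformer that does this with one step of Mirror Descent, and observed that trained models resemble it. We prove that training finds this algorithm when $m$ is large and the context length is of order $m^2$, the scale on which the lags become learnable. We fix the masks, positional value codes and zero blocks of the architecture, and train the three remaining matrices by two-stage gradient flow with small weight decay. From almost every initialization of the first layer, the network learns the transition matrix, the likelihood gradient, its routing to the lags, and the optimal step size. We also compute the exact limiting Bayes risk. The Bayes predictor is asymptotically one step of Mirror Descent too, but its potential is not the entropy. Adding heads to the trained network and refitting the output layer brings its risk arbitrarily close to the Bayes risk.

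## 1 Introduction

In-context learning (ICL) of linear regression is well understood. An attention layer can implement a gradient step (von Oswald et al., 2023), such a step minimizes the pretraining loss (Ahn et al., 2023), gradient flow finds it (Zhang et al., 2024), and the resulting risk is known exactly in high dimension (Lu et al., 2025).

Much less is known when tokens are discrete and their dependency structure changes between sequences. D'Angelo and Flammarion (2026), henceforth DF, proposed the Mixture of Transition Distributions (MTD) as a model of this situation. They constructed a three-layer transformer that estimates the lag weights by one step of Mirror Descent (MD). They also showed that this step matches Bayes to first order when the context carries almost no evidence. That training produces this circuit is, however, an experimental finding. The training guarantees of Nichani et al. (2024) and Chen et al. (2024) concern a causal structure shared by all sequences. This leaves open the following question:

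*Does next-token training produce Mirror Descent, and how far is the result from Bayesian inference?*

We answer both parts in the limit of many lags.

1. We prove that gradient flow on the next-token loss yields the one-step MD estimator, and we give its step size and risk (Theorem 1). The first and third attention layers are trained jointly, as full matrices.
2. We determine the Bayes risk at every signal-to-noise ratio. It is attained by one MD step with a potential determined by the prior, while the entropic step is always strictly worse (Theorem 2).
3. We show that gradient training approaches the Bayes risk with three layers and a number of heads independent of $m$ (Theorem 3).

Related work is discussed in Appendix B.

**Why many lags?** The MTD model is designed for long-range dependence. With $m$ lags, each weight has size about $1/m$, and about $m^2$ tokens are needed to detect it. We therefore take $T=\lfloor\tau m^2\rfloor$ for an arbitrary fixed $\tau>0$. Since the Bayes risk is monotone in $T$, Theorem 2 also settles the other scales. To leading order, no predictor beats uniform weights when $m\le T\ll m^2$, and Bayes removes all of their excess risk when $T\gg m^2$.

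## 2 Disentangled Transformers

We use the attention-only architecture of DF, with one head per layer and relative positional encodings. Tokens $y_1,\dots,y_T$ lie in $[q]$, and $u=(1/m,\dots,1/m)$. The trainable matrices are $W,V\in\mathbb R^{q\times q}$ and $B\in\mathbb R^{m\times m}$.

**Layer 1:** Position $t$ attends to its $m$ predecessors with weights
$$\gamma_t(g)=\frac{\exp W(y_{t-g},y_t)}{\sum_{h=1}^m\exp W(y_{t-h},y_t)}.$$
Lag $g$ carries the positional value $Je_g$. To define $J$, partition $[m]$ into intervals with lengths between $L=\lceil m^{1/4}\rceil$ and $2L$. Then $J$ is the orthogonal projection that subtracts the mean on each interval.

**Layer 2:** The last position attends uniformly to $t=m+1,\dots,m+n$, where $n=T-m-\lceil m^{3/2}\rceil$. It receives $X/m^2$, where
$$x=\frac{m^2}{n}\sum_{t=m+1}^{m+n}(\gamma_t-u),\qquad X=Jx .$$

**Layer 3 and Output:** The positional table $m^2B$ turns this vector into attention over the last $m$ tokens:
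$$A=\operatorname{softmax}(BX),\qquad f=V^\top\sum_{g=1}^mA_g\,e_{y_{T+1-g}}.$$

The construction of DF sets $W=\log\pi$, $V=\pi$ and $B\propto I$, where $\pi$ is the transition matrix. We thus train every block that depends on $\pi$ or on the step size. Our proof uses two small changes to the fixed blocks: the one-hot lag codes are centred by $J$, and Layer 2 skips the most recent positions. Neither change depends on $\pi$, and both vanish in relative size as $m\to\infty$.

## 3 Mixture of Transition Distributions with Many Lags

**Model Definition:** Fix a $q\times q$ stochastic matrix $\pi$ with positive entries whose rows are not all equal. Let $p$ be its stationary law. Draw independent $\theta_1,\dots,\theta_m\sim\mathrm{Exp}(1)$ and put $\lambda=\theta/\sum_g\theta_g$, so that $\lambda\sim\mathrm{Dirichlet}(\mathbf 1)$. Given $\lambda$, the sequence is the stationary MTD chain (Raftery, 1985) with next-token law
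$$p_t^\lambda=\sum_g\lambda_g\,\pi(y_{t+1-g},\cdot).$$

For $q\times q$ matrices let $\langle k,k'\rangle_p=\sum_{i,j}p(i)p(j)k(i,j)k'(i,j)$. Define
$$D(i,j)=\frac{\pi(i,j)}{p(j)}-1,\qquad \chi^2=\|D\|_p^2,\qquad s=\tau\chi^2,\qquad c_\pi=\sum_ip(i)|\pi(i,\cdot)-p|^2 .$$
The number $s$ is the signal-to-noise ratio.

**The In-Context Learning Task:** As in the experiments of DF, we use the squared loss on the last token. Up to an additive constant, $m\mathbb E|f-e_{y_{T+1}}|^2$ equals
$$\mathcal L(f)=m\,\mathbb E|f-p_T^\lambda|^2 .$$
Its minimizer is $f^{\rm Bayes}=\mathbb E[p_T^\lambda\mid y_{1:T}]$.

**Mirror Descent:** Let $\ell(\lambda)=\sum_{t=m+1}^T\log\sum_g\lambda_g\pi(y_{t-g},y_t)$, and let $\ell_n$ keep only the first $n$ terms. One entropic MD step from $u$ gives the estimator of DF,
$$\hat\lambda^{\rm MD}(\eta)=\operatorname{softmax}(\eta\nabla\ell(u)).$$

**Training:** Start from $V=0$, $B=0$ and $W=W_0$. Stage 1 runs $\dot V=-\nabla_V\mathcal L$ for time $\log m$. Stage 2 freezes $V$ and runs
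$$\dot W=-\nabla_W\mathcal L-\kappa W,\qquad \dot B=-m\nabla_B\mathcal L-\kappa B$$
for time $\sigma$. This is ordinary gradient flow with weight decay $\kappa$ in the variables $(W,B/\sqrt m)$.

We say that a statement holds *after training* if it holds for every sufficiently small $\kappa>0$, every sufficiently large $\sigma$ given $\kappa$, and every sufficiently large $m$ given both. In particular, $\sigma$ does not grow with $m$.

## 4 Transformers Learn One Step of Mirror Descent

Associate to $W$ the matrices
$$k(i,j)=\frac{e^{W(i,j)}}{\sum_{i'}p(i')e^{W(i',j)}}-1,\qquad k^\circ(i,j)=k(i,j)-\sum_{j'}p(j')k(i,j').$$
The matrix $k^\circ$ lies in the space $\mathcal H$ of matrices whose rows and columns have $p$-mean zero. For $W=\log\pi$ we have $k=k^\circ=D$. The function $W\mapsto\langle k,D\rangle_p$ is analytic and not identically zero, so it is nonzero almost everywhere.

Let $a_s$ be the unique minimizer on $(-\infty,1/2)$ of
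$$\mathcal R_s(a)=e^{a^2/s}\,\frac{(1-a)^2}{1-2a}-\frac2{1-a}+2 .$$

**Theorem 1 (Training Yields One-Step MD).** *Suppose $\langle k,D\rangle_p\ne0$ at $W_0$, and let $\varepsilon>0$. After training:*

*(i) The weights satisfy $|V-\pi|\le\varepsilon$. For some scalar $\beta$, the rows $B_g$ of $B$ and the first layer satisfy*
$$\max_g|B_g-\beta e_g|\le\varepsilon,\qquad \|\beta k^\circ-(a_s/\chi^2)D\|_p\le\varepsilon .$$

*(ii) The third layer computes the MD estimator:*
$$m\,\mathbb E|A-\hat\lambda^{\rm MD}(\eta_*)|^2\le\varepsilon,\qquad \eta_*=\frac{a_s}{s\,m}.$$

*(iii) The loss satisfies $|\mathcal L-c_\pi\mathcal R_s(a_s)|\le\varepsilon$.*

The normalization in (ii) is the informative one, since $m\mathbb E|\hat\lambda^{\rm MD}(\eta_*)-u|^2$ has a positive limit. Part (i) identifies the product $\beta k^\circ$; it does not assert that $W$ converges to $\log\pi$.

The proof has four steps. Propositions 1–3 are proved in Appendices D and E.

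**Step 1, Each Lag Is a Gaussian Channel:** In limit formulas, $\theta$ denotes a single $\mathrm{Exp}(1)$ variable, and $\mathcal Z$ an independent standard Gaussian vector in $(\mathcal H,\langle\cdot,\cdot\rangle_p)$.

**Proposition 1 (Gaussian Limit).** *(a) Fix $W$. For any fixed number of distinct lags $g$, which may depend on $m$, the pairs $(\theta_g,X_g)$ converge jointly in law to independent copies of*
$$\big(\theta,\ \langle k,D\rangle_p(\theta-1)+\langle k^\circ,\mathcal Z\rangle_p/\sqrt\tau\big).$$
*The convergence is also joint over finitely many $W$, with the same $\mathcal Z$.*

*(b) Let $W=\log\pi$. Up to multiples of $\mathbf 1$, both $\nabla\ell(u)/m$ and $\nabla\ell_n(u)/m$ are within $m^{-1/9}$ of $\tau X$ in every coordinate, except with probability $O(m^{-r})$ for every $r$.*

**Step 2, The Limiting Loss:** Consider tables $B=\beta J$. Put $K=\beta k^\circ$ and $a=\langle K,D\rangle_p$. For $a<1/2$, the limit of the rescaled attention weight $mA_g$ is
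$$\alpha_K=(1-a)\exp\Big(a\theta+\frac{\langle K,\mathcal Z\rangle_p}{\sqrt\tau}-\frac{\|K\|_p^2}{2\tau}\Big).$$
The map $K\mapsto\alpha_K$ is continuous in $L^2$ on this domain. Direct integration gives
$$\mathcal R(K):=\mathbb E(\alpha_K-\theta)^2=e^{\|K\|_p^2/\tau}\frac{(1-a)^2}{1-2a}-\frac2{1-a}+2. \tag{1}$$
In particular $\mathcal R(aD/\chi^2)=\mathcal R_s(a)$.

**Proposition 2 (Limiting Loss).** *Suppose $V\to\pi$ and $m|V^\top p-p|^2\to0$. For fixed $(W,\beta)$ with $a<1/2$,*
$$\mathcal L(W,\beta J,V)\to F(W,\beta):=c_\pi\mathcal R(\beta k^\circ).$$
*For two such points, the attention vectors satisfy $m\mathbb E|A-A'|^2\to\mathbb E(\alpha_K-\alpha_{K'})^2$.*

Formula (1) explains why the likelihood gradient is learned. Any component of $K$ orthogonal to $D$ multiplies each attention weight by independent noise of mean one, which can only increase the loss.

**Step 3, The Table Stays Diagonal:** Let $(\bar W,\bar\beta)$ be the gradient flow of
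$$F_\kappa=F+\tfrac\kappa2(|W|^2+\beta^2)$$
started at $(W_0,0)$. The sublevel sets of $F_\kappa$ are compact subsets of $\{a<1/2\}$, so this flow exists for all time. Write $\|(W,B)\|_*=\max(|W|,\max_g|B_g|)$.

**Proposition 3 (Limiting Dynamics).** *The output of Stage 1 satisfies $V\to\pi$ and $m|V^\top p-p|^2\to0$. For fixed $\kappa$ and $\sigma$, the output of Stage 2 satisfies $\|(W,B)-(\bar W,\bar\beta J)\|_*\to0$. The losses at these two points differ by $o(1)$, and their attention vectors satisfy $m\mathbb E|A-\bar A|^2\to0$.*

**Step 4, Global Convergence:** The function $F$ is not convex, and its $W$-gradient degenerates when the first-layer softmax saturates. We show that neither feature traps the flow. Put $K_*=a_sD/\chi^2$.

**Proposition 4 (No Spurious Limit).** *Along the limiting flow,*
$$\lim_{\kappa\to0}\limsup_{\sigma\to\infty}\|K(\sigma)-K_*\|_p=0 .$$

*Proof.* *The function $\mathcal R$ has one critical point.* By (1), $\nabla\mathcal R(K)$ is a positive multiple of $K$ plus a multiple of $D$. A critical point therefore has the form $aD/\chi^2$ with $\mathcal R_s'(a)=0$, that is,
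$$e^{a^2/s}\left[\frac{a(1-a)^4}{s(1-2a)}+\frac{a(1-a)^3}{(1-2a)^2}\right]=1. \tag{2}$$
There is no solution with $a\le0$. On $(0,1/2)$, the logarithmic derivatives of the two fractions are $1-5a+8a^2$ and $1-2a+4a^2$, each divided by $a(1-a)(1-2a)$. Both are positive. The left side of (2) thus increases from $0$ to $\infty$, and $a_s$ is its only root.

The set $\{\mathcal R\le1\}$ is compact. Indeed, $\mathcal R=1+\operatorname{Var}\alpha_K-2a/(1-a)$ forces $a\ge0$ on this set. Then (1) gives $e^{\|K\|_p^2/\tau}\le12(1-2a)$.

*The flow leaves the initial level.* At initialization, $F=c_\pi$ and $\partial_\beta F=-2c_\pi\langle k,D\rangle_p\ne0$. By continuity of the flow in $\kappa$, there is $c_0>0$ such that $F_\kappa\le c_\pi-c_0$ after a fixed time, for all small $\kappa$. Every limit point of the flow is then a critical point of $F_\kappa$ with
$$F\le c_\pi-c_0,\qquad \kappa\beta^2\le2c_\pi .$$
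At such points, $G=c_\pi\nabla\mathcal R(K)\in\mathcal H$ is bounded uniformly in $\kappa$. Also $|\beta|$ is bounded below, because $\mathcal R(0)=1$ and $k^\circ$ is bounded. By compactness, it suffices to show that $G\to0$ as $\kappa\to0$, uniformly over these points.

*Saturation cannot hide a nonzero gradient.* Let $\rho_j(i)=p(i)(1+k(i,j))$, which is a probability vector in $i$. Put $\bar G_j=\sum_i\rho_j(i)G(i,j)$. The critical point equations are
$$\sum_jp(j)\bar G_j=-\kappa\beta,\qquad \beta p(j)\rho_j(i)\big(G(i,j)-\bar G_j\big)=-\kappa W(i,j).$$
Summing the second over $i$ gives $\sum_iW(i,j)=0$. With $\mu_j=\kappa\sum_ip(i)e^{W(i,j)}/|\beta|$, the second equation becomes
$$d_{ij}:=\operatorname{sign}(\beta)\,p(i)p(j)\big(G(i,j)-\bar G_j\big)=-\mu_jW(i,j)e^{-W(i,j)}. \tag{3}$$

Let $w=-\min_iW(i,j)\ge0$. The zero column sum gives $\mu_j\le C\kappa e^{qw}$. Equation (3) at the minimizing $i$ gives $\mu_jwe^w\le C$. The first bound is small for bounded $w$ and the second for large $w$, so $\mu_j\to0$ uniformly.

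Since $ze^{-z}\le1$ for all real $z$, equation (3) gives $d_{ij}\ge-\mu_j$. The first critical point equation and $G\in\mathcal H$ give $\sum_{i,j}d_{ij}=\kappa|\beta|\to0$. Hence every $d_{ij}\to0$. Summing over $i$ shows that $\bar G_j\to0$, and therefore $G\to0$. ∎

*Proof of Theorem 1.* Parts (i) and (iii) follow from Propositions 2–4 and $|Je_g-e_g|\le L^{-1/2}$.

For (ii), let $A^*$ be the attention vector at $W=\log\pi$ and $B=(a_s/\chi^2)J$. Propositions 2 and 3 give
$$m\mathbb E|A-A^*|^2\to\mathbb E(\alpha_{K(\sigma)}-\alpha_{K_*})^2,$$
which is small by Proposition 4. By Proposition 1(b), all ratios $\hat\lambda^{\rm MD}_g(\eta_*)/A^*_g$ equal $1+O(m^{-1/9})$ outside an event of probability $O(m^{-2})$. Since $m\mathbb E|A^*|^2$ is bounded, (ii) follows. ∎

**The Learned Step Size:** Equation (2) gives $a_s/s\to1$ as $s\to0$. Thus $\eta_*\approx1/m$ for weak evidence, in agreement with the value $1/(m+1)$ of DF. As $s\to\infty$, $a_s$ tends to the root $a_\infty\approx0.344$ of $a(1-a)^3=(1-2a)^2$. Then $\eta_*\approx a_\infty m/(\chi^2T)$, which has the $1/T$ scaling that DF derive from a smoothness bound.

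## 5 Why One Step Suffices, and Why Entropy Does Not

Consider the scalar channel $Y=s\theta+\sqrt s\,Z$ with $Z$ standard normal. Its posterior mean is $\Lambda'(Y)$, where
$$\Lambda(z)=\log\int_0^\infty e^{z\vartheta-\vartheta-s\vartheta^2/2}\,d\vartheta .$$
Write $\operatorname{mmse}(s)=\mathbb E(\theta-\Lambda'(Y))^2$.

Let $\Lambda^*$ be the convex conjugate of $\Lambda$, and take the potential $\Psi(\lambda)=\sum_g\Lambda^*(m\lambda_g)$. One MD step on the simplex, from $u$ and with unit step size, gives
$$\hat\lambda^\Psi_g=\frac1m\Lambda'\Big(\frac{\nabla\ell_n(u)_g}{m}+c\Big),$$
where $c$ makes the weights sum to one. Let $f^\Psi=\sum_g\hat\lambda_g^\Psi\,\pi(y_{T+1-g},\cdot)$.

**Theorem 2 (Bayes Is One Step of MD).** *For every $\tau>0$, as $m\to\infty$,*
$$m\mathbb E|f^\Psi-f^{\rm Bayes}|^2\to0,\qquad \mathcal L(f^{\rm Bayes})\to c_\pi\operatorname{mmse}(s),$$
$$m\,\mathbb E\,\mathrm{KL}(p_T^\lambda\,\|\,f^{\rm Bayes})\to\tfrac12\chi^2\operatorname{mmse}(s).$$
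*Moreover, $\mathcal R_s(a_s)>\operatorname{mmse}(s)$.*

The first likelihood gradient therefore contains all the useful information about $\lambda$, however large $s$ is. The entropic step loses accuracy because it applies an exponential where Bayes applies $\Lambda'$. As $s\to\infty$, $\mathcal R_s(a_s)$ tends to about $0.33$, whereas $\operatorname{mmse}(s)\le1/(1+s)$ tends to zero. Uniform weights have risk $\mathcal R_s(0)=1$. The trained single-head network thus retains about a third of their risk.

**Learning the Potential:** After Stage 2, copy the third-layer head into $H+1$ heads with tables $(l/H)B$, for $l=0,\dots,H$. Give each head its own output matrix $V_l$ and add the outputs. Stage 3 trains only these matrices, by gradient flow from zero for time $\sigma'$.

**Theorem 3 (Training Reaches the Bayes Risk).** *Under the assumption of Theorem 1, for every $\varepsilon>0$ there are $H$ and $\sigma'$, independent of $m$, such that after training the resulting three-layer network satisfies*
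$$m\mathbb E|f-f^{\rm Bayes}|^2=\mathcal L(f)-\mathcal L(f^{\rm Bayes})\le\varepsilon .$$

Both theorems are proved in Appendix F.

## 6 Conclusions

With many lags, next-token training produces the Mirror Descent circuit of DF. The statistic it learns is sufficient for optimal prediction, and the remaining gap to Bayes can be closed with more heads at the same depth.

The results are asymptotic in $m$ and give no rate. They rely on the fixed blocks of Section 2, on weight decay, and on freezing $V$ during Stage 2. We do not cover simultaneous training of all the weights, or the small orders used in the experiments of DF.

## Appendix A: Notation

We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|_r$ for $L^r$ norms. Constants do not depend on $m$. All bounds are uniform over lags, over deterministic vectors $v$ of bounded norm, and over $W$ in compact sets.

We write $\Gamma\prec b$, or $\Gamma=O_\prec(b)$, if $\|\Gamma\|_r\le C_{r,\epsilon}m^\epsilon b$ for all $r$ and all $\epsilon>0$. An event is *overwhelming* if it fails with probability $O(m^{-r})$ for every $r$. Its complement contributes negligibly to any variable with polynomially bounded moments.

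Let $\mathcal V$ be the range of $J$, and let $k_j,D_j$ denote columns. Put
$$Q=\pi-\mathbf 1p^\top,\qquad P=\operatorname{diag}(p)-pp^\top,\qquad \delta=\lambda-u,\qquad \bar\theta=\tfrac1m\sum_g\theta_g,$$
$$\zeta_t=e_{y_t}-p,\qquad \zeta_t[v]=\sum_gv_g\zeta_{t-g},\qquad \hat v(\omega)=\sum_gv_ge^{\mathrm ig\omega},\qquad \operatorname{avg}=\frac1n\sum_{t=m+1}^{m+n}.$$
Note that $c_\pi=\operatorname{tr}(\pi^\top P\pi)$. Integrals in $\omega$ use the uniform probability measure on the circle. We have $\int|\hat u|^2=1/m$ and $\int|\hat u|\le C\log m/m$.

Call $\theta$ *good* if
$$\max_g\theta_g\le\log^2m,\qquad |\lambda|^2\le3/m,\qquad |\bar\theta-1|+\sup|\hat\delta|\le m^{-1/2}\log^2m .$$
This event is overwhelming. The second condition follows from moment bounds for independent sums. The third follows from Bernstein's inequality on a grid of $m^3$ frequencies.

We use four published results.

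- *Burkholder's inequality.* Martingale differences satisfy $\|\sum d_l\|_r\le C_r(\sum\|d_l\|_r^2)^{1/2}$ for $r\ge2$.
- *Martingale CLT* (Hall and Heyde, 1980, Corollary 3.1). If $\sum\mathbb Ed_l^4\to0$ and the predictable variance converges in probability to a constant, then $\sum d_l$ converges to the centred Gaussian with that variance.
- *Lower semicontinuity* (Posner, 1975). Relative entropy, and hence mutual information, is lower semicontinuous under weak convergence.
- *I-MMSE identity* (Guo et al., 2005). We have $I(\theta;s\theta+\sqrt sZ)=\frac12\int_0^s\operatorname{mmse}$, and $\operatorname{mmse}$ is continuous.

## Appendix B: Related works

**In-context causal structure.** The task, the circuit and its interpretation as MD are due to DF, building on D'Angelo et al. (2025). Wei et al. (2026) construct a transformer that performs Bayesian model averaging over a random causal structure. Feder and Urbanke (2026) compare trained transformers with Bayes empirically. To our knowledge, neither convergence of training to in-context MD nor the limiting Bayes risk of the many-lag MTD model was known.

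**Training dynamics.** Reduced parametrizations and staged training follow Nichani et al. (2024) and Chen et al. (2024). Yüksel et al. (2026) study how heads learn fixed sparse attention patterns. Zhang and Cao (2026) obtain normalized gradient descent by training one layer against a gradient descent teacher, whereas our supervision is the next token alone. Combining softmax heads to remove the bias of a single head appears, for regression, in He et al. (2025).

**Probabilistic tools.** The autoregressive structure of MTD goes back to Raftery (1985), and the regeneration argument is of the type in Comets et al. (2002). Conjugates of log-Laplace transforms are known mirror potentials, linked to posterior means (Bubeck and Eldan, 2015; van der Hoeven et al., 2018). Our lower bound adapts the I-MMSE area argument used, for example, by Deshpande et al. (2017).

## Appendix C: Moments of the MTD Chain

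Throughout this appendix we condition on a good $\theta$.

**Regeneration.** Write $\pi=\epsilon\mathbf 1\mathbf 1^\top/q+(1-\epsilon)\pi'$ with $\pi'$ stochastic and $\epsilon>0$. Using independent randomness at each time, draw $y_t$ uniformly with probability $\epsilon$. Otherwise, draw a lag from $\lambda$ and apply $\pi'$. Following ancestors back to a uniform draw constructs the stationary chain, whose marginals are $p$.

With overwhelming probability, every ancestral line starting in $[1,T]$ ends within $\log^2m$ steps. The chain then agrees with a stationary process whose range of dependence is $O(m\log^2m)$. This has two consequences.

**(R1)** Let $\Gamma_t$ be a polynomially bounded function of $(y_{t-m},\dots,y_t)$, with $\Gamma_t\prec b$ for a power $b$ of $m$. Then $\operatorname{avg}\Gamma_t-\mathbb E\Gamma_t\prec b\,m^{-1/2}$. To see this, split the times into residue classes, each with order $m/\log^2m$ independent terms, and apply Burkholder's inequality.

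**(R2)** With overwhelming probability, the last $m$ tokens agree with a copy that is independent of $y_{1:m+n}$. The copy is obtained by resampling all randomness up to time $m+n$.

**Moving average form.** The vectors $\xi_t=\zeta_t-Q^\top\zeta_t[\lambda]$ are bounded martingale differences. Since $Q^r\to0$ geometrically, $\zeta$ is a causal moving average of $\xi$ with transfer function $(I-\hat\lambda Q^\top)^{-1}$. Its coefficients have $\ell^1$ norm at most $C$. Burkholder's inequality gives
$$\|\zeta_t[v]\|_r\le C_r|v|. \tag{4}$$
The conditional covariance $\Xi_t$ of $\xi_t$ is $P$ plus a linear and a quadratic function of $\zeta_t[\lambda]$. Hence $\|\Xi_t-P\|_r\le C_rm^{-1/2}$ and $\Xi:=\mathbb E\Xi_t=P+O(1/m)$. Parseval's identity gives
$$\mathbb E\,\zeta_t[v]\zeta_t[w]^\top=\int\hat v\,\overline{\hat w}\,S,\qquad S=(I-\hat\lambda Q^\top)^{-1}\,\Xi\,(I-\overline{\hat\lambda}Q)^{-1}. \tag{5}$$

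The matrix $S$ is bounded. Let $S_u$ be the same expression with $(\hat u,P)$ in place of $(\hat\lambda,\Xi)$. Taylor expansion on the closed unit disc gives
$$\begin{aligned}S_u&=P+\hat uQ^\top P+\overline{\hat u}PQ+O(|\hat u|^2),\\ S&=S_u+(\Xi-P)+\hat\delta Q^\top P+\overline{\hat\delta}PQ+E,\end{aligned} \tag{6}$$
where $|E|\le C(|\hat\delta|+1/m)(|\hat u|+|\hat\delta|)$. In particular, $\int|E|\le C/m$ and $(\int|E|^2)^{1/2}\prec1/m$.

**Lemma 1 (Covariances).** *Let $C_{gh}=\mathbb E\,\zeta_{t-g}\zeta_{t-h}^\top$ for $g,h\in[m]$. This block matrix has bounded operator norm, and $C_{gg}=P$. For $g\neq h$,*
$$mC_{gh}=N_{g-h}+\theta_{|g-h|}N'_{g-h}+E_{g-h},$$
*where $N,N'$ are bounded and do not depend on $\theta$, $|E_j|\le C$, and $\frac1m\sum_j|E_j|^2\prec1/m$.*

*Proof.* The operator norm is at most $\sup|S|$. For the expansion, take Fourier coefficients in (6) and use $m\delta_j=\theta_j-1+O_\prec(m^{-1/2})$. The two bounds on $E_j$ follow from the $L^1$ and $L^2$ bounds on $E$. ∎

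**Lemma 2 (Products).** *For $|v|\le C$:*

*(a) $\operatorname{avg}\zeta_t[v]\zeta_t[\delta]^\top-\mathbb E\,\zeta_t[v]\zeta_t[\delta]^\top\prec m^{-3/2}$;*

*(b) $\operatorname{avg}\zeta_t[v]\otimes\zeta_t[\delta]\otimes\zeta_t[u]\prec m^{-3/2}$.*

*Proof.* Fix one coordinate of each of $\zeta_t[v],\zeta_t[\delta],\zeta_t[u]$, and let $\mathsf a,\mathsf b,\mathsf c$ be their moving average coefficients. Then
$$|\mathsf a|\le C,\qquad |\mathsf b|,|\mathsf c|\le Cm^{-1/2},\qquad \sup|\hat{\mathsf b}|\prec m^{-1/2},\qquad \sup_l|\mathsf c_l|\le C/m .$$

(a) The average is $\sum_{l,l'}\xi_l^\top G_{ll'}\xi_{l'}$ with $G_{ll'}=\operatorname{avg}\mathsf a_{t-l}\mathsf b_{t-l'}^\top$. Bounding one Toeplitz factor in Frobenius norm and the other in operator norm gives
$$|G|\le Cn^{-1/2}|\mathsf a|\sup|\hat{\mathsf b}|\prec m^{-3/2}.$$
Also $\sum_l|G_{ll}|\le|\mathsf a||\mathsf b|\le Cm^{-1/2}$.

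Two applications of Burkholder's inequality bound the terms $l\ne l'$ by $O_\prec(|G|)$. On the diagonal, replacing $\xi_l\xi_l^\top$ by $\Xi_l$ costs $O_\prec(|G|)$. Finally, $\Xi_l-\Xi$ is a linear function of $\zeta_l[\lambda]$ plus $O_\prec(1/m)$. The linear part contributes $O_\prec(|G|)$, by (4) and Young's convolution inequality. The rest contributes $O_\prec(m^{-1}\sum_l|G_{ll}|)$.

(b) Each summand is $O_\prec(1/m)$, so by (R1) it suffices to bound the mean. Expand it in the $\xi_l$. Terms in which the latest time occurs once have mean zero. If it occurs exactly twice, conditioning on the past produces $\Xi_l$. We may replace this by $\Xi_l-P$, since the third factor is centred. Summing over the earlier time before applying Cauchy–Schwarz bounds these terms by $Cm^{-1/2}|\mathsf a||\mathsf b||\mathsf c|$. Terms with three equal times sum to at most $C|\mathsf a||\mathsf b|\sup|\mathsf c_l|$. Both bounds are $O(m^{-3/2})$. ∎

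## Appendix D: The Gaussian Limit of the Scores

**Lemma 3 (Score Expansion).** *Let $v$ be deterministic with $|v|\le C$. Assume either that $v\in\mathcal V$, or that $W=\log\pi$, $v\perp\mathbf 1$ and $\sum|v_g|\le2$. Then*
$$\langle v,x\rangle=\langle k,D\rangle_p\langle v,\theta\rangle+M_k(v)+O_\prec(m^{-1/4}),\qquad M_k(v)=m\operatorname{avg}\zeta_t[v]^\top k\,\xi_t .$$
*The same holds with $n$ replaced by $T-m$. For $v\in\mathcal V$, the variable $\langle v,x\rangle$ and its first two derivatives in $W$ have bounded moments of every order.*

*Proof.* We may restrict to good $\theta$. For $v\in\mathcal V$, the partial sums $\check v_g=\sum_{h\le g}v_h$ are supported on $[m-1]$ and satisfy $|\check v|\le2L|v|$. The transform of $v$ is $1-e^{\mathrm i\omega}$ times that of $\check v$, and $|(1-e^{\mathrm i\omega})\hat u|\le2/m$. Under the other assumption, $|\hat v|\le2$. In both cases,
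$$\int|\hat v\hat u|\le Cm^{-3/4}. \tag{7}$$

Let $\nu_j(z)=k_j/(1+z^\top k_j)$, which is smooth when $p+z$ ranges over the simplex. Since $v\perp\mathbf 1$,
$$\langle v,x\rangle=m\operatorname{avg}\zeta_t[v]^\top\nu_{y_t}(\zeta_t[u]).$$
Given the past, $y_t=j$ with probability $p(j)(1+\zeta_t[u]^\top D_j+\zeta_t[\delta]^\top D_j)$. Each summand therefore splits as
$$\zeta_t[v]^\top\sum_j\nu_j(\zeta_t[u])\,\xi_t(j)\;+\;\zeta_t[v]^\top\Phi(\zeta_t[u])\,\zeta_t[\delta]\;+\;\zeta_t[v]^\top\phi(\zeta_t[u]),$$
where
$$\Phi(z)=\sum_jp(j)\nu_j(z)D_j^\top,\qquad \phi(z)=\sum_jp(j)(1+z^\top D_j)\nu_j(z).$$

*First term.* Replacing $\nu_j(\zeta_t[u])$ by $k_j$ changes each summand by a martingale difference of size $O_\prec(m^{-1/2})$. The contribution is $M_k(v)+O_\prec(m^{-1/2})$.

*Second term.* Expand $\Phi$ to first order. The remainder contributes $O_\prec(m^{-3/2})$ to each summand. By Lemma 2, the average equals
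$$\mathbb E\big[\zeta_t[v]^\top\Phi(0)\zeta_t[\delta]\bigm|\theta\big]+O_\prec(m^{-3/2}).$$
Insert (6) into (5). The matrix $P$ contributes $\langle v,\delta\rangle\operatorname{tr}(\Phi(0)P)=\langle v,\delta\rangle\langle k,D\rangle_p$. By (7), $S_u-P$ contributes $O_\prec(m^{-5/4})$. The terms $\Xi-P$ and $E$ contribute $O_\prec(m^{-3/2})$.

What remains are bounded multiples of $\sum v_{h-g}\delta_g\delta_h$ and $\sum v_{g+h}\delta_g\delta_h$. Here we use the randomness of $\theta$. Since $\delta_g=(\theta_g-\bar\theta)/(m\bar\theta)$, each sum is $(m\bar\theta)^{-2}$ times a quadratic form in the independent centred variables $\theta_g-1$. Its matrix has trace and Frobenius norm $O(\sqrt m)$. Burkholder's inequality makes each sum $O_\prec(m^{-3/2})$. Finally, $m\langle v,\delta\rangle=\langle v,\theta\rangle+O_\prec(m^{-1/2})$.

*Third term.* If $W=\log\pi$, then $\phi=\sum_jp(j)D_j=0$. Otherwise $v\in\mathcal V$, and we use
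$$\zeta_t[v]=\zeta_t[\check v]-\zeta_{t-1}[\check v],\qquad \zeta_{t+1}[u]-\zeta_t[u]=(\zeta_t-\zeta_{t-m})/m .$$
Summation by parts turns the average into
$$-\frac1m\operatorname{avg}\zeta_t[\check v]^\top\phi'(0)(\zeta_t-\zeta_{t-m})+O_\prec(Lm^{-3/2}).$$
The vector $\check v$ vanishes at lags $0$ and $m$, and $\int|S-P|^2\le C/m$. By (5), the summand has mean $O(Lm^{-1/2})$. By (R1), its average fluctuates by $O_\prec(Lm^{-1/2})$. The third term thus contributes $O_\prec(m^{-1/4})$ to $\langle v,x\rangle$.

Both leading terms in the lemma have bounded moments, by (4) and Burkholder's inequality. For $v\in\mathcal V$ the argument used only the smoothness of $\nu_j$. It therefore also applies to the $W$-derivatives of $\nu_j$, with $k$ replaced by its derivatives. ∎

**Proof of Proposition 1.** (a) For bounded $v,w\in\mathcal V$, combine (5)–(7), (R1) and $|\hat w|\le C\sqrt m$. Conditionally on any good $\theta$, this gives
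$$\operatorname{avg}\zeta_t[v]\zeta_t[w]^\top=\langle v,w\rangle P+O_\prec(m^{-1/4}). \tag{8}$$
The predictable covariance of $M_k(v)$ and $M_{k'}(w)$ is therefore, up to $o_{\mathbb P}(1)$,
$$\langle v,w\rangle\operatorname{tr}(kPk'^\top P)/\tau=\langle v,w\rangle\langle k^\circ,k'^\circ\rangle_p/\tau .$$
The fourth moments of the increments sum to $O(m^{-2})$. Apply the martingale CLT along any sequence of good $\theta$. It shows that finitely many such martingales are asymptotically jointly Gaussian and independent of $\theta$. Now take $v=Je_g$. These vectors are asymptotically orthonormal, and $\langle Je_g,\theta\rangle=\theta_g-1+o_{\mathbb P}(1)$.

(b) Up to a multiple of $\mathbf 1$, we have $\nabla\ell_n(u)/m=(n/m^2)x$, and $n/m^2=\tau+O(m^{-1/2})$. Moreover, $x_g=\langle e_g-u,x\rangle$ and $|e_g-u-Je_g|\le m^{-1/8}$. Lemma 3 gives $x_g-X_g\prec m^{-1/8}$. Replacing $n$ by $T-m$ adds $O(m^{3/2})$ martingale increments of size $O_\prec(1/m)$, which changes $M_k$ by $O_\prec(m^{-1/4})$. Markov's inequality and a union bound over $g$ finish the proof. ∎

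The same argument gives one more fact.

**(I)** If $v\in\mathcal V$ is bounded and $v_g\to0$, then $\langle v,x\rangle$ has mean $o(1)$ and is asymptotically independent of $(\theta_g,X_g)$.

## Appendix E: The Loss and Its Gradient Flow

Write $\alpha_g=mA_g$, $z=BX$ and $U_g=\alpha_gV-m\lambda_g\pi$. The rows of $\nabla_B\mathcal L$ lie in $\mathcal V$, so we consider only tables with rows in $\mathcal V$. For these, $z_g=\langle B_g,x\rangle$. By (R2),
$$\mathcal L=m|V^\top p-p|^2+\frac1m\sum_{g,h}\mathbb E\operatorname{tr}(U_g^\top C_{gh}U_h)+O(m^{-r}) \tag{9}$$
for every $r$, where the expectation is restricted to good $\theta$. The identity also holds for the first two derivatives, since all integrands are polynomially bounded on bounded parameter sets.

Fix a compact set of pairs $(W,\beta)$ with $a<1/2$. The *tube* consists of all parameters within $\|\cdot\|_*$-distance $\epsilon_0$ of one of the points $(W,\beta J)$. Here $\epsilon_0$ is a small constant.

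**Lemma 4 (Moments of Attention).** *There is $\epsilon_1>0$ such that, in the tube, every product of at most four $\alpha_g$, with no lag used more than twice, is bounded in $L^{1+\epsilon_1}$.*

*Proof.* First let $v\in\mathcal V$ be bounded, with $\max_h\langle k,D\rangle_pv_h\le1-c$ for some $c>0$. By Hoeffding's lemma, $\exp(M_k(v)-C\operatorname{avg}|\zeta_t[v]|^2)$ has mean at most one given $\theta$. Let $\mathcal E$ be the event that $\operatorname{avg}|\zeta_t[v]|^2\le C$ and the error in Lemma 3 is at most one. It is overwhelming by (8) and Lemma 3. With $v'=\langle k,D\rangle_pv$,
$$\mathbb E[e^{\langle v,x\rangle};\mathcal E]\le C\,\mathbb Ee^{\langle v',\theta-\mathbf 1\rangle}=C\prod_h\frac{e^{-v'_h}}{1-v'_h}\le Ce^{C|v|^2}. \tag{10}$$

Let $\bar B$ be the average row of $B$, so that $|\bar B|\le\epsilon_0$. Jensen's inequality gives $\alpha_g\le\exp\langle B_g-\bar B,x\rangle$. Apply (10) to $v=(1+\epsilon_1)\sum_l(B_{g_l}-\bar B)$, where the $g_l$ are the lags in the product. This is allowed for small $\epsilon_0,\epsilon_1$, because
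$$\max_h\langle k,D\rangle_pv_h\le(1+\epsilon_1)\big(2\max(a,0)+C\epsilon_0+C/L\big)\le1-c .$$
Outside $\mathcal E$, use $\alpha_g\le m$. ∎

**Lemma 5 (Smoothness).** *In the tube, for bounded $V$, the first derivatives of $\mathcal L$ and of the vector field $(\nabla_W\mathcal L,m\nabla_B\mathcal L)$ are bounded with respect to $\|\cdot\|_*$. Moreover, $m\mathbb E|\partial_\Delta A|^2\le C$ whenever $\|\Delta\|_*\le1$.*

*Proof.* Call a sum *tame* if it has the form
$$m^{-d}\sum_{g_1,\dots,g_d}\alpha_{g_1}^{b_1}\cdots\alpha_{g_d}^{b_d}\,\Gamma_{g_1\dots g_d}.$$
Here $d\le4$, $b_1\le2$, the other $b_l\le1$, $\sum b_l\le4$, and the $\Gamma$ have bounded moments of every order.

We claim that, if one index is pinned to a given value, such a sum is $O(1/m)$ in $L^{1+\epsilon_1/2}$. Group the terms by which indices coincide. A pattern with $d-c$ distinct values has at most $m^{d-c-1}$ terms. Using $\alpha_g\le m$ at most $c$ times reduces the exponent of each lag to at most two. Lemma 4 and Hölder's inequality prove the claim. Summing over the pinned value shows that an unpinned tame sum is $O(1)$.

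By Lemma 1, the double sum in (9) is the expectation of finitely many tame sums. Since
$$\partial\alpha_g=\alpha_g\Big(\partial z_g-\frac1m\sum_h\alpha_h\,\partial z_h\Big),$$
Lemma 3 shows that its first two directional derivatives have the same form, as does $m|\partial_\Delta A|^2$. If one direction is supported on a single row of $B$, every term has a pinned index. The resulting factor $1/m$ cancels the factor $m$ in the vector field. ∎

**Lemma 6 (Off-Diagonal Terms Vanish).** *Fix $W$. Suppose random matrices $U_h$ are bounded in $L^{2+\epsilon}$ and satisfy $U_h=U(\theta_h,X_h)+o_{\mathbb P}(1)$ uniformly in $h$. Suppose $U$ is continuous and has mean zero under the limit law of Proposition 1. Then, on good $\theta$, $\sum_{h\ne g}C_{gh}U_h\to0$ in $L^2$ uniformly in $g$. Consequently, the second term of (9) converges to $\mathbb E\operatorname{tr}(U^\top PU)$.*

*Proof.* Use Lemma 1. The terms $E_{g-h}$ contribute $o(1)$ by Cauchy–Schwarz. The second moment of the rest is an average over pairs $(h,h')$ of uniformly integrable products. For all but $O(m)$ pairs, the four lags $h,h',|g-h|,|g-h'|$ are distinct. For these pairs, Proposition 1 and $\mathbb EU=0$ show that the expectation tends to zero uniformly. ∎

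**Proof of Proposition 2.** Averages of uniformly integrable, asymptotically pairwise independent variables obey the weak law of large numbers, by truncation and Chebyshev's inequality. Proposition 1 and (10) therefore show that $\frac1m\sum_ge^{\beta X_g}$ converges in probability to $\mathbb Ee^{\beta X_\infty}$, where $X_\infty$ denotes the limit of $X_g$. Hence
$$\alpha_g=e^{\beta X_g}/\mathbb Ee^{\beta X_\infty}+o_{\mathbb P}(1),$$
which converges in law to $\alpha_K$. Lemma 4 bounds it in $L^{2+2\epsilon_1}$. Lemma 6 with $U=(\alpha_K-\theta)\pi$ gives the first claim. The second follows from joint convergence and uniform integrability. ∎

**Proof of Proposition 3.** *Stage 1.* With $B=0$,
$$\mathcal L=\operatorname{tr}\big((V-\pi)^\top\Omega(V-\pi)\big)-2\operatorname{tr}\big((V-\pi)^\top b\big)+\text{const},$$
where
$$\Omega=mpp^\top+m\mathbb E\,\zeta_t[u]\zeta_t[u]^\top,\qquad b=m\mathbb E\big[\zeta_t[u]\zeta_t[\delta]^\top\big]\pi .$$
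Equation (5) and $\int|\hat u\hat\delta|\prec m^{-3/2}$ give $b\to0$.

We have $\Xi\mathbf 1=Q\mathbf 1=0$, and $\Xi\to P$ on good $\theta$. Thus $w^\top Sw\ge c\operatorname{dist}(w,\mathbb R\mathbf 1)^2$ for real $w$, and it follows that $\Omega\succeq cI$. At time $\log m$,
$$V-\pi=\Omega^{-1}b-e^{-2\Omega\log m}(\pi+\Omega^{-1}b).$$
Therefore $\operatorname{tr}((V-\pi)^\top\Omega(V-\pi))\le C|b|^2+C/\log m\to0$. Both claims about $V$ follow, since $\Omega\succeq cI$ and $\Omega\succeq mpp^\top$.

*The vector field at $B=\beta J$.* Fix $(W,\beta)$ with $a<1/2$. The losses converge pointwise by Proposition 2, and their second $W$-derivatives are locally bounded by Lemma 5. Hence $\nabla_W\mathcal L\to\nabla_WF$.

For a unit vector $v\in\mathcal V$, differentiating (9) gives
$$m\langle\nabla_{B_g}\mathcal L,v\rangle=2\,\mathbb E\Big[\alpha_g\langle v,x\rangle\Big(w_g-\frac1m\sum_h\alpha_hw_h\Big)\Big]+o(1),$$
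where $w_h=\sum_{h'}\operatorname{tr}(V^\top C_{hh'}U_{h'})$. The integrand is $m$ times a combination of pinned tame sums, so it is uniformly integrable. By Lemma 6, $w_h-c_\pi(\alpha_h-\theta_h)\to0$ in $L^2$. The weak law then gives $\frac1m\sum_h\alpha_hw_h\to c_\pi\mathbb E[\alpha_K(\alpha_K-\theta)]$ in probability.

Write $v=v_gJe_g+v'$, so that $v'\in\mathcal V$ and $|v'_g|\le1/L$. By (I), the part $v'$ contributes $o(1)$. Up to $o(1)$, the other part contributes
$$2c_\pi v_g\,\mathbb E\Big[\alpha_KX_\infty\big(\alpha_K-\theta-\mathbb E[\alpha_K(\alpha_K-\theta)]\big)\Big]=v_g\,\partial_\beta F,$$
because $\partial_\beta\alpha_K=\alpha_K(X_\infty-\mathbb E[\alpha_KX_\infty])$. This holds along every sequence of $g$ and $v$. Since $v_g=\langle Je_g,v\rangle$, we obtain
$$\max_g|m\nabla_{B_g}\mathcal L-\partial_\beta F\cdot Je_g|\to0 .$$
By Lemma 5, the convergence of both gradients is uniform on compact sets of $(W,\beta)$.

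*Stage 2.* Take the tube around the limiting trajectory on $[0,\sigma]$. Let $d$ be the $\|\cdot\|_*$-distance between $(W,B)$ and $(\bar W,\bar\beta J)$. While $d\le\epsilon_0$, Lemma 5 and the preceding step give
$$d(\sigma_1)\le C\int_0^{\sigma_1}d+o(1).$$
Grönwall's inequality gives $\sup_{[0,\sigma]}d\to0$, so the flow never leaves the tube. The claims about the loss and the attention follow from Lemma 5. ∎

## Appendix F: The Bayes Risk

**Proof of Theorem 2.** *Risk of $f^\Psi$.* The function $\Lambda'$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. It is $1/s$-Lipschitz, since $\Lambda''$ is the variance of a truncated Gaussian of variance parameter $1/s$.

Take $W=\log\pi$. By Proposition 1, $s+\tau X_g$ converges in law to $Y$. With overwhelming probability,
$$m\hat\lambda_g^\Psi=\Lambda'\big(s+\tau X_g+c'+O(m^{-1/9})\big)$$
for a random $c'$ common to all lags. The function $c\mapsto\mathbb E\Lambda'(Y+c)$ is strictly increasing and equals one at zero. The weak law therefore forces $c'\to0$ in probability.

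The Lipschitz bound and the normalization give $m\hat\lambda^\Psi_g\le C+\frac Cm\sum_h|X_g-X_h|$ on the same event, so all moments are bounded. Formula (9) and Lemma 6 now apply with $U_g=m(\hat\lambda^\Psi_g-\lambda_g)\pi$. They give
$$\mathcal L(f^\Psi)\to c_\pi\operatorname{mmse}(s).$$
In the weighted norm $|w|_{1/p}^2=\sum_jw(j)^2/p(j)$, the same argument gives the limit $\chi^2\operatorname{mmse}(s)$.

*Lower bound.* For $t\ge m$, let $f_t$ be the Bayes predictor from $t$ tokens, and put
$$\mathsf e_t=m\,\mathbb E|f_t-p_t^\lambda|_{1/p}^2 .$$
Set $\mathsf e_t=\mathsf e_m$ for $t<m$. The sequence is bounded by (4). It is nonincreasing by stationarity, since a predictor may ignore the first token. The previous step gives, for every $\tau'>0$,
$$\limsup_m\mathsf e_{\lfloor\tau'm^2\rfloor}\le\chi^2\operatorname{mmse}(\tau'\chi^2). \tag{11}$$

Let $I_t=I(\theta;y_{t+1}\mid y_{1:t})$, where $\theta$ is the full vector. For all $t$, convexity of KL and (4) give $I_t\le\mathbb E\,\mathrm{KL}(p_t^\lambda\|p)\le C/m$. For $t\ge m$, we have $I_t=\mathbb E\,\mathrm{KL}(p_t^\lambda\|f_t)$. Both arguments have entries bounded below. Both are within $Cm^{-1/2}$ of $p$ in $L^3$, by (4) and Jensen's inequality. Taylor expansion gives, uniformly in $t\ge m$,
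$$mI_t=\tfrac12\mathsf e_t+O(m^{-1/2}). \tag{12}$$

Fix $\tau'>\tau$ and $T'=\lfloor\tau'm^2\rfloor$, and compute $X$ from $T'$ tokens. The chain rule, independence of the $\theta_g$ and data processing give
$$\sum_{t<T'}I_t=I(\theta;y_{1:T'})\ge\sum_gI(\theta_g;X_g).$$
Divide by $m$ and apply (12), Proposition 1, lower semicontinuity and the I-MMSE identity. The result is
$$\liminf_m\int_0^{\tau'}\mathsf e_{\lfloor wm^2\rfloor}\,dw\ge\int_0^{\tau'}\chi^2\operatorname{mmse}(w\chi^2)\,dw .$$
On $[0,\tau]$, (11) and the reverse Fatou lemma give the matching upper bound. Subtracting it and using monotonicity,
$$(\tau'-\tau)\liminf_m\mathsf e_T\ge\int_\tau^{\tau'}\chi^2\operatorname{mmse}(w\chi^2)\,dw .$$
Letting $\tau'\downarrow\tau$ proves $\mathsf e_T\to\chi^2\operatorname{mmse}(s)$.

*Conclusion.* The predictors $f^\Psi$ and $f^{\rm Bayes}$ have the same limiting weighted risk. Orthogonality of conditional expectation gives $m\mathbb E|f^\Psi-f^{\rm Bayes}|^2\to0$. The limit of $\mathcal L(f^{\rm Bayes})$ follows, and (12) gives the KL risk.

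Finally, $\alpha_{K_*}$ is a positive multiple of $e^{a_sY/s}$. Since $a_s>0$ and $\Lambda'$ is Lipschitz,
$$\mathcal R_s(a_s)-\operatorname{mmse}(s)=\mathbb E\big(\alpha_{K_*}-\Lambda'(Y)\big)^2>0. \qquad∎$$

**Proof of Theorem 3.** The functions $e^{cY/s}$, for $0\le c\le a_s$, span a dense subspace of the square-integrable functions of $Y$. Indeed, suppose $\varphi(Y)$ is orthogonal to all of them. Then $c\mapsto\mathbb E[\varphi(Y)e^{cY/s}]$ is analytic for $\operatorname{Re}c<1/2$ and vanishes on an interval. It therefore vanishes on the imaginary axis, and Fourier uniqueness gives $\varphi=0$.

By $L^2$ continuity in $c$, the projection of $\Lambda'(Y)$ onto the span of $\alpha_{lK_*/H}$, $0\le l\le H$, converges to $\Lambda'(Y)$ as $H\to\infty$. Write this projection as $\sum_lc_l\alpha_{lK_*/H}$. The span contains the constants, so projecting preserves the mean, and $\sum_lc_l=1$. Choose $H$ so that, for all $K$ near $K_*$,
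$$c_\pi\,\mathbb E\Big(\sum_lc_l\alpha_{lK/H}-\theta\Big)^2\le c_\pi\operatorname{mmse}(s)+\varepsilon/3. \tag{13}$$
By Proposition 4, this applies to $K=K(\sigma)$ for small $\kappa$ and large $\sigma$.

Consider the output matrices $V_l^*=c_l\pi$. Formula (9) holds with zero first term and
$$U_g=\Big(\sum_lc_l\alpha_g^{(l)}-m\lambda_g\Big)\pi,$$
where $\alpha^{(l)}$ is the rescaled attention of head $l$. At $(\bar W,\bar\beta J)$, Lemmas 4 and 6 show that the loss converges to the left side of (13). The same limit holds at the trained parameters, by Proposition 3, Lemma 5 and the operator norm bound in Lemma 1.

The loss is convex in the output matrices, so gradient flow from zero satisfies
$$\mathcal L\le\mathcal L(V^*)+\frac{1}{2\sigma'}\sum_l|V_l^*|^2$$
at time $\sigma'$. Choose $\sigma'$ to make the last term at most $\varepsilon/3$. Theorem 2 then gives $\mathcal L(f)-\mathcal L(f^{\rm Bayes})\le\varepsilon$ for large $m$. The equality in the statement is orthogonality of conditional expectation. ∎
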